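# First Order Decision Diagrams for Relational MDPs with Exogenous Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration with First Order Decision Diagrams (FODD) solves a relational MDP for all domain sizes at once, provided that each action has a bounded number of random outcomes. This excludes exogenous events, where every object or tuple of objects changes at random in each step. For such problems, symbolic value iteration was known to give only a lower bound on the optimal value, and only under restrictive assumptions. This paper removes the bound on the number of outcomes. We give a symbolic value iteration algorithm for exogenous events of any arity and for rewards that combine maximization and averaging. It converges to the optimal value function uniformly over all domain sizes, within the same iteration bound as the algorithm without events. We also show that the result is tight in two respects. The worst-case size of an $\varepsilon$-accurate diagram is a tower of exponentials of height $\Theta(\log(1/\varepsilon))$. For every other pattern of maximum, minimum and average in the reward, such diagrams cannot in general approximate the optimal value function.

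## 1. Introduction

Suppose an agent in a logistics domain is paid whenever some box is in Paris. In addition to the agent's trucks there are outside couriers. In each step, every box that has been ordered is brought to Paris by a courier with probability $1/2$, independently of the other boxes. Changes of this kind are called *exogenous events*. Other examples are customers arriving at shops and links failing in a network. The number of possible next states then grows exponentially with the number of objects.

Relational Markov Decision Processes (RMDP) describe planning problems without fixing the set of objects, and symbolic dynamic programming (Boutilier, Reiter, & Price, 2001) solves all their instances together. Wang, Joshi, and Khardon (2008) carried this out with FODDs. They proved that, for rewards bounded by $M$ and discount factor $\gamma$, their algorithm is within $\varepsilon$ of the optimal value function $V^*$ on every instance after

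$$n\ \ge\ \frac{\log\frac{2M}{\varepsilon(1-\gamma)}}{\log\frac1\gamma}\tag{1}$$

iterations. The algorithm makes one copy of the current value function for each outcome of an action. The number of outcomes must therefore be independent of the domain, which rules out the couriers.

Joshi, Kersting, and Khardon (2011) introduced Generalized FODDs (GFODD) and extended the algorithm to rewards with maximum and minimum aggregation, again with boundedly many outcomes. Sanner and Boutilier (2007) treated exogenous events using linear approximation and heuristic simplification. The closest work to ours is by Joshi, Khardon, Tadepalli, Raghavan, and Fern (2013), who study rewards of the form $\max_{\vec x}\operatorname{avg}_y$. They assume that events change only designated unary predicates, that no action precondition reads these predicates, and that the reward applies them only to $y$. Their *template method* then computes a monotonic lower bound on $V^*$, with no bound on its distance from $V^*$. The survey of Khardon and Sanner (2017) identifies exogenous events and additive rewards as a major open problem in the area.

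An exact FODD solution is impossible even in the example. If $c$ boxes are ordered, the probability of a delivery is $1-2^{-c}$, whereas a FODD takes finitely many values. However, little is lost by watching a bounded number of well chosen boxes. We turn this observation into a regression operator. Its analysis uses the fact that a DNF formula with short terms is approximated by a bounded number of its terms (Gopalan, Meka, & Reingold, 2013; Lovett, Wu, & Zhang, 2020; see also Trevisan, 2004). De, Nadimpalli, O'Donnell, and Servedio (2024) prove an analogous result for Gaussian suprema. In our algorithm the important terms never have to be found, since the maximum aggregation of the diagram selects them in each state.

The contributions are as follows.

1. We prove convergence within the bound (1) for RMDPs with exogenous events and rewards of the form $\max_{\vec x}\operatorname{avg}_{\vec y}$ (Theorem 2). None of the three assumptions above is needed. For domains such as inventory control, we also obtain error $\varepsilon$ in the *total*, unnormalized reward (Corollary 1).
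2. Our diagrams have size at most a tower of height $O(\log(1/\varepsilon))$. We give a fixed domain in which height $\Omega(\log(1/\varepsilon))$ is necessary (Theorem 3).
3. We show that the convergence theorem fails for every other reward prefix over max, min and avg (Theorem 4).

Section 2 reviews the diagrams and Section 3 defines the model. Section 4 presents the algorithm and proves convergence. Section 5 proves the lower bounds, and the last two sections discuss the results.

## 2. First Order Decision Diagrams with Averages

### 2.1 Syntax and Semantics

Fix finitely many predicates and constants. A *state* is an interpretation with a finite domain of at least two objects. The norm $\|\cdot\|$ is the supremum over all states of all domain sizes.

An *open diagram* is a decision diagram whose internal nodes test atoms, including equalities, and whose leaves are real numbers. A state and a valuation of the variables determine a leaf. Open diagrams can be combined pointwise under any binary operation by the Apply procedure (Wang et al., 2008, Lemma 1).

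In this paper a *GFODD* is an expression $\mathrm{op}_1x_1\cdots\mathrm{op}_kx_k\,B$, where $B$ is open and each $\mathrm{op}_i$ is the maximum, minimum or average over the domain. The sequence of operators is its *prefix*. Adding or deleting a variable that does not occur in $B$ has no effect on the value. A diagram may also contain free *parameters* $\vec a$. Its *range* is the set of values of $B$ over all states and valuations.

**Definition 1.** A *max-avg diagram* is a GFODD of the form $\max_{\vec x}\operatorname{avg}_{\vec y}B$. It is a *FODD* if $\vec y$ is empty.

### 2.2 Combining Diagrams

The following constructions are essentially those of Joshi et al. (2013).

**Lemma 1.** *Let $F_1,\dots,F_r$ be max-avg diagrams with parameters $\vec a$, and let $P$ be a nonnegative open diagram over $\vec a$. One can construct max-avg diagrams for $F_1+F_2$, $P\cdot F_1$, $\max_{\vec a}F_1$ and $\max(F_1,\dots,F_r)$. If the inputs are FODDs, so are the outputs.*

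*Proof.* For the sum, standardize the variables apart and add the open parts. For the product, multiply the open part by $P$. For $\max_{\vec a}$, move $\vec a$ to the front of the prefix.

For the last operation, rename variables so that all $F_i$ have the same prefix. If there are no averaged variables, take the pointwise maximum of the open parts. Otherwise add $\lceil\log_2r\rceil$ pairs of maximized variables $z_i,z_i'$. Build a tree of tests $z_i=z_i'$ whose branches lead to the $r$ open parts, each at least once. Every branch can be chosen because there are at least two objects. $\Box$

The constructions for the two maxima do not enlarge the union of the ranges.

## 3. Relational MDPs with Exogenous Events

We keep the action model of Wang et al. (2008) and allow its truth value diagrams (TVD) to read fresh random atoms.

**Definition 2.** An *RMDP with events* has a discount factor $0<\gamma<1$ and finitely many of each of the following.

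1. *Action types* $A(\vec a)$ with alternatives $A_j(\vec a)$. The choice probabilities $prob(A_j(\vec a))$ are open diagrams over $\vec a$.
2. *Event predicates* $e(\vec z)$ of any arity, which are not part of the state. Each has a probability diagram $\operatorname{avg}_{\vec u}P_e(\vec z,\vec u)$, where $\vec u$ may be empty. The leaves of these diagrams lie in $[p,1-p]$ for some $p>0$.
3. A *TVD* for each alternative $A_j(\vec a)$ and state predicate $q(\vec z)$. This is an open diagram over $\vec a,\vec z$ with leaves in $\{0,1\}$. It may test state atoms, equalities and event atoms.
4. A *reward* $R^A(\vec a)$ for each action type, given by a GFODD with leaves in $[0,M]$.

When $A(\vec a)$ is executed in state $s$, the agent receives $R^A(\vec a)$. The alternative $j$ and the truth values $\omega$ of all ground event atoms are then drawn independently, with probabilities evaluated in $s$. The TVDs of $A_j(\vec a)$, evaluated on $(s,\omega)$, give the next state $s'$.

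In the courier example, the TVD of $Bin(b,c)$ when the agent waits is
$$Bin(b,c)\vee\big(c=Paris\wedge Ordered(b)\wedge courier(b)\big).$$

An event that is certain or impossible under some quantifier-free condition is modeled by letting the TVD ignore the event atom under that condition. The service domains analyzed by Joshi et al. (2013) are obtained by composing the TVDs of the agent's action with those of the events, using separate unary event predicates for each distribution that occurs. The averages in item 2 also allow, for example, a failure rate that depends on the fraction of machines that are down.

## 4. Value Iteration with Exogenous Events

In this section all rewards are max-avg diagrams. Put $\Lambda=M/(1-\gamma)$. The algorithm takes tolerances $\delta_0,\delta_1,\ldots\in(0,1]$, starts from $V_0=0$, and repeats the following procedure, using Lemma 1 for the arithmetic.

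**Procedure 1 (Backup).**

1. For each action type compute
$$Q_{n+1}^{A(\vec a)}=R^A(\vec a)+\gamma\sum_j prob(A_j(\vec a))\cdot Regr_m(V_n,A_j(\vec a)),$$
where $m$ is given by (4) below with $\delta=\delta_n$.
2. Set $V_{n+1}=\max_A\max_{\vec a}Q_{n+1}^{A(\vec a)}$.

The new component is the operator $Regr_m$, which we now define and analyze.

### 4.1 Regressing Over Events

For a fixed valuation an open diagram reads boundedly many event atoms, so they can be summed out exactly.

**Lemma 2.** *Let $C(\vec v)$ be an open diagram that may test event atoms. One can construct an open diagram $C'(\vec v,\vec u)$ without event atoms such that $\mathbb E_\omega C=\operatorname{avg}_{\vec u}C'$ for every state and valuation of $\vec v$. The values of $C'$ are convex combinations of values of $C$. If the event probabilities have no averaged variables, then $\vec u$ is empty.*

*Proof.* Let $\beta_1,\dots,\beta_r$ be the event atoms of $C$. Let $P_i$ be the open part of the probability diagram of $\beta_i$, with its own copy $\vec u_i$ of the averaged variables.

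The diagram $C'$ first tests all equalities between the terms of $C$. The answers determine which $\beta_i$ denote the same ground atom. Let $I$ contain one index from each such class. On this branch $C'$ computes
$$\sum_{b\in\{0,1\}^I}C_b\prod_{i\in I}P_i^{\,b_i}(1-P_i)^{1-b_i},$$
where $C_b$ is $C$ with each event atom fixed to the bit of its class. The tuples $\vec u_i$ are disjoint, so the average of the product is the product of the averages. This is the probability of $b$. $\Box$

The difficulty is that the maximizing valuation in the next state depends on $\omega$. We handle it by naming $m$ candidate valuations in advance and choosing among them after seeing the events on the named objects.

Let $V=\max_{\vec x}\operatorname{avg}_{\vec y}B$ have $k$ maximized and $\ell$ averaged variables. By adding an unused variable we may assume $k\ge1$.

**Procedure 2 ($Regr_m(V,A_j(\vec a))$).**

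1. Replace each non-equality node of $B$ by the corresponding TVD, obtaining $\hat B(\vec a,\vec x,\vec y)$.
2. Create $m$ copies $\vec x^1,\dots,\vec x^m$ of $\vec x$. Let $\mathcal E$ be the set of all event atoms whose arguments are among these copies, $\vec a$ and the constants.
3. A *selector* is a map $\sigma:\{0,1\}^{\mathcal E}\to\{1,\dots,m\}$. For each selector, let $C_\sigma$ be the diagram that tests the atoms of $\mathcal E$ and, on outcome $b$, continues to $\hat B(\vec a,\vec x^{\sigma(b)},\vec y)$.
4. Apply Lemma 2 to each $C_\sigma$, and use Lemma 1 to return
$$\max_\sigma\ \max_{\vec x^1,\dots,\vec x^m}\ \operatorname{avg}_{\vec y,\vec u}\ C'_\sigma .$$

For example, let $V$ be the indicator of $\exists b,\,Bin(b,Paris)$, and suppose that $c$ boxes are ordered and none is in Paris. For the waiting action the procedure gives $1-2^{-\min(c,m)}$. This is within $2^{-m}$ of the true expectation for every $c$.

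### 4.2 Accuracy of Regression

The first ingredient is a form of DNF sparsification. Gopalan et al. (2013) and Lovett et al. (2020) give much sharper bounds for unbiased bits. We need arbitrary biases, so we include a proof. It uses the standard alternative between many disjoint terms and a small hitting set, as in Trevisan (2004).

For an integer $w\ge1$ and $0<\delta\le1$, put
$$L=\lceil 8w^3p^{-2w}+2p^{-w}\ln(4/\delta)\rceil,\qquad m_0(w,\delta)=\lceil4/\delta\rceil(2wL)^w .$$

**Lemma 3.** *Consider finitely many independent bits, each taking both values with probability at least $p$. Let $(G_x)$ be a finite nonempty family of $[0,1]$-valued functions, each depending on at most $w$ bits. There is a nonempty set $J$ of at most $m_0(w,\delta)$ indices such that*
$$\mathbb E\max_{x\in J}G_x\ \ge\ \mathbb E\max_xG_x-\delta/2 .$$

*Proof.* We first prove a claim by induction on $d\le w$. Every DNF $\varphi$ whose terms are consistent and have at most $d$ literals has a sub-DNF $\varphi'$ with at most $(2wL)^d$ terms such that
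$$\Pr(\varphi\wedge\neg\varphi')\le(2wL)^d\exp(-p^wL).$$

This is immediate if $\varphi$ has no terms or contains the empty term, which covers $d=0$. Otherwise take a maximal collection of terms on pairwise disjoint sets of bits.

If the collection has at least $L$ terms, keep $L$ of them. They all fail with probability at most $(1-p^w)^L\le\exp(-p^wL)$.

If it has fewer than $L$ terms, it mentions fewer than $wL$ bits. By maximality, every term contains one of the at most $2wL$ literals $\lambda$ on these bits. Thus $\varphi=\bigvee_\lambda(\lambda\wedge\varphi_\lambda)$, where the terms of $\varphi_\lambda$ have at most $d-1$ literals. Apply the induction hypothesis to each $\varphi_\lambda$, and add the sizes and the errors. This proves the claim.

Since $\ln z\le\sqrt z$, the choice of $L$ gives $w\ln(2wL)\le\sqrt{2w^3L}\le p^wL/2$. The error for $d=w$ is therefore at most $\exp(-p^wL/2)\le\delta/4$.

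Now let $r=\lceil4/\delta\rceil$. For $i=1,\dots,r$, the event $\max_xG_x\ge i/r$ is a DNF. Its terms are the assignments to the bits of some $G_x$ that make $G_x\ge i/r$. Apply the claim to these $r$ formulas, and put in $J$ an index $x$ responsible for each retained term. If no term is retained, let $J$ consist of any one index. Then
$$\mathbb E\max_xG_x\le\frac1r+\frac1r\sum_{i=1}^r\Pr\Big(\max_xG_x\ge\frac ir\Big)\le\frac\delta2+\frac1r\sum_{i=1}^r\Pr\Big(\max_{x\in J}G_x\ge\frac ir\Big)\le\frac\delta2+\mathbb E\max_{x\in J}G_x.\quad\Box$$

Lemma 3 does not apply directly to averages, which read unboundedly many events. The next step removes this dependence.

Suppose that $V$ has range in $[0,1]$. Fix a state $s$ with domain $D$ of size $N$, and fix objects for $\vec a$. Let $w$ be the number of event atoms that can be written using $\vec a,\vec x,\vec y$ and the constants, or $1$ if there are none. For $x\in D^k$ define
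$$F_x(\omega)=\operatorname{avg}_{y\in D^\ell}\hat B(s,\omega,\vec a,x,y).$$
By the definition of TVDs, $\hat B$ on $(s,\omega)$ and $B$ on $s'$ reach the same leaf under every valuation. Hence
$$\mathbb E\,V(s')=\mathbb E\max_xF_x .\tag{2}$$
The atoms of $\mathcal E$ do not involve $\vec y$, so Lemma 2 gives
$$Regr_m(V,A_j(\vec a))(s)=\max_\sigma\ \max_{x^1,\dots,x^m\in D^k}\mathbb E\,F_{x^{\sigma(\omega)}}(\omega).\tag{3}$$
Here $\sigma(\omega)$ denotes $\sigma$ applied to the truth values of the groundings of $\mathcal E$.

Let $\Omega_x$ be the set of ground event atoms all of whose arguments occur in $\vec a$, in $x$ or among the constants. Let $G_x$ be the conditional expectation of $F_x$ given the atoms of $\Omega_x$. It depends on at most $w$ bits.

**Lemma 4.** *Both $\mathbb E\max_x(F_x-G_x)$ and $\mathbb E\max_x(G_x-F_x)$ are at most $\sqrt{kw\ell\ln N/(2N)}$.*

*Proof.* If $\ell=0$ then $F_x=G_x$, so assume $\ell\ge1$. We use the bounded differences inequality in its moment form (McDiarmid, 1989). If $Z$ is a function of independent variables, and changing the $i$th variable changes $Z$ by at most $c_i$, then for all real $t$,
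$$\mathbb E\exp\big(t(Z-\mathbb EZ)\big)\le\exp\Big(t^2\sum_ic_i^2/8\Big).$$

Fix $x$. For a ground event atom $\beta\notin\Omega_x$, let $c_\beta$ be the fraction of $y\in D^\ell$ for which some event atom of $\hat B$ is grounded to $\beta$. Flipping $\beta$ changes $F_x$ by at most $c_\beta$.

Some argument of $\beta$ lies outside $\vec a$, $x$ and the constants, and it must occur in every such $y$. Thus $c_\beta\le\ell/N$. Each $y$ contributes to at most $w$ atoms, so $\sum_\beta c_\beta\le w$. It follows that $\sum_\beta c_\beta^2\le w\ell/N$.

Applying the inequality conditionally on $\Omega_x$ gives $\mathbb E\exp(\pm t(F_x-G_x))\le\exp(t^2w\ell/(8N))$. There are $N^k$ tuples $x$. By Jensen's inequality, for $t>0$ and either sign,
$$\mathbb E\max_x\pm(F_x-G_x)\le\frac1t\ln\sum_x\mathbb E\,e^{\pm t(F_x-G_x)}\le\frac{k\ln N}t+\frac{tw\ell}{8N}.$$
Minimizing over $t$ proves the lemma. $\Box$

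We can now choose the number of copies, independently of $N$:
$$m=\max\{m_0(w,\delta),\,N_0^{\,k}\},\qquad N_0=\lceil(8kw\ell/\delta^2)^2\rceil .\tag{4}$$

**Lemma 5.** *Let $V$ be a max-avg diagram with range in $[0,\Lambda]$, and let $m$ be given by (4). For every state $s$ and every ground alternative $A_j(\vec a)$,*
$$\mathbb E\,V(s')-\Lambda\delta\ \le\ Regr_m(V,A_j(\vec a))(s)\ \le\ \mathbb E\,V(s').$$

*Proof.* By scaling we may assume $\Lambda=1$. The upper bound follows by comparing (2) and (3). For the lower bound there are two cases.

*Case 1: $N\le N_0$.* Let $x^1,\dots,x^m$ list all of $D^k$, with repetitions if necessary. Every object is named, so every ground event atom is a grounding of a member of $\mathcal E$. Some selector therefore always picks a maximizer of $F_x(\omega)$, and (3) equals (2).

*Case 2: $N>N_0$.* Since $\ln N\le\sqrt N$, the bound in Lemma 4 is at most $\delta/4$. Let $x^1,\dots,x^m$ list the set $J$ that Lemma 3 provides for $(G_x)$. Each $G_{x^i}$ is determined by the groundings of $\mathcal E$. Some selector $\sigma$ therefore always picks a maximizer of $G_{x^i}(\omega)$. Using Lemma 4, then Lemma 3, and then Lemma 4 again,
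$$\mathbb E\,F_{x^{\sigma(\omega)}}\ \ge\ \mathbb E\max_{x\in J}G_x-\frac\delta4\ \ge\ \mathbb E\max_xG_x-\frac{3\delta}4\ \ge\ \mathbb E\max_xF_x-\delta.\qquad\Box$$

The tuples and the selector in this proof depend on $s$ and $\vec a$. The diagram does not, because it maximizes over all these choices.

### 4.3 Convergence and Complexity

Let $\mathcal T$ be the exact Bellman operator. Then $V_n^*=\mathcal T^n0$ is the optimal value with $n$ rewards to collect.

**Theorem 1.** *Consider an RMDP with events whose rewards are max-avg diagrams. Each $V_n$ computed by Procedure 1 is a max-avg diagram, and in every state of every instance*
$$0\le V_n^*-V_n\le\theta_n,\qquad\text{where }\ \theta_n=\Lambda\sum_{i<n}\gamma^{n-i}\delta_i .$$
*If the rewards are FODDs and the event probabilities have no averaged variables, then each $V_n$ is a FODD.*

*Proof.* The claims about the form of $V_n$ follow from Lemmas 1 and 2. Regression and the sum over alternatives only form convex combinations of values, and $M+\gamma\Lambda=\Lambda$. By induction, the range of $V_n$ lies in $[0,\Lambda]$. Lemma 5 now gives
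$$0\le R^A(\vec a)+\gamma\,\mathbb E\,V_n(s')-Q_{n+1}^{A(\vec a)}\le\gamma\Lambda\delta_n,\tag{5}$$
where the expectation is over both $j$ and $\omega$. Hence $\mathcal TV_n-\gamma\Lambda\delta_n\le V_{n+1}\le\mathcal TV_n$.

The operator $\mathcal T$ is monotone, and $\mathcal T(f-c)=\mathcal Tf-\gamma c$ for constants $c$. Since $\theta_{n+1}=\gamma(\theta_n+\Lambda\delta_n)$, the bound follows by induction. $\Box$

Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(d+1)=2^{\mathrm{tow}(d)}$. The constants in asymptotic notation below depend only on the RMDP.

**Theorem 2.** *In the setting of Theorem 1, let $\delta_i=\gamma^i2^{-i-1}$, and let $n\ge1$ satisfy (1).*

1. *In every state of every instance, $V^*-\varepsilon\le V_n\le V^*$.*
2. *The policy that chooses a ground action maximizing $Q_n^{A(\vec a)}(s)$ has value at least $V^*-\varepsilon/(1-\gamma)$ in every instance.*
3. *The size of $V_n$, and the number of operations needed to construct it, are at most $\mathrm{tow}(O(n))$. For the least such $n$ this is $\mathrm{tow}(O(\log(1/\varepsilon)))$ as $\varepsilon\to0$.*

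*Proof.* For part 1, we have $\theta_n\le\Lambda\gamma^n$ and $0\le V^*-V_n^*\le\Lambda\gamma^n$. Condition (1) states exactly that $2\Lambda\gamma^n\le\varepsilon$.

For part 2, let $Q^*$ be the optimal action value function. By (5) and Theorem 1,
$$0\le Q^*-Q_n\le\gamma(\Lambda\gamma^{n-1}+\theta_{n-1}+\Lambda\delta_{n-1})=\Lambda\gamma^n+\theta_n\le\varepsilon .$$
The policy $\pi$ therefore satisfies $Q^*(s,\pi(s))\ge V^*(s)-\varepsilon$. On each instance this gives $\|V^*-V^\pi\|\le\varepsilon+\gamma\|V^*-V^\pi\|$, as required.

For part 3, let $v_n$ be the number of variables of $V_n$. The quantity $w$ is polynomial in $v_n$, and $\log(1/\delta_n)=O(n+1)$. Hence both $m$ and $|\mathcal E|$ are at most $2^{\mathrm{poly}(v_n+n)}$, as is the number of variables added by Lemma 2. There are $m^{2^{|\mathcal E|}}$ selectors, and Lemma 1 adds logarithmically many variables to choose among them. Thus
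$$v_{n+1}\le2^{2^{\mathrm{poly}(v_n+n)}},$$
and so $v_n\le\mathrm{tow}(O(n))$. An ordered diagram with $v$ variables has at most $2^{\mathrm{poly}(v)}$ nodes. Every step can be performed by enumerating selectors and truth assignments to atoms, which costs only a constant number of further exponentials. $\Box$

When there are no event predicates, regression is already exact with $m=1$. For FODD rewards, Procedure 1 then computes the value functions of Wang et al. (2008).

### 4.4 Rewards That Are Sums

In inventory control the natural reward is the number of stocked shops. Dividing by the number of objects gives an average, but an error of $\varepsilon$ in the average can exceed the benefit of restocking a shop. We next obtain error $\varepsilon$ in the sum itself.

Let $\mathcal U$ be a set of unary state predicates. The *type* $\tau_s(z)$ of an object is the list of truth values of these predicates on $z$ in state $s$. Call $\mathcal U$ *locally controlled*, with stochastic matrix $\Gamma$, if in every state and under every ground action, each object that is not an argument of the action changes type according to $\Gamma$. The inventory domain of Joshi et al. (2013) has this property, with types recording whether an object is a shop and whether it is empty.

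**Corollary 1.** *Let $\mathcal U$ be locally controlled with matrix $\Gamma$. Let the reward be $\sum_zg(\tau_s(z))+R^A(\vec a)$, where $g$ is any real function on types and each $R^A$ is a max-avg diagram. Put $h=(I-\gamma\Gamma)^{-1}g$. For every $\varepsilon>0$ one can construct a max-avg diagram $V$ such that*
$$\Big|V^*(s)-\sum_zh(\tau_s(z))-V(s)\Big|\le\varepsilon$$
*in all states of all instances, and a policy that is $\varepsilon$-optimal in all instances.*

*Proof.* We use potential-based shaping (Ng, Harada, & Russell, 1999). Put $\Phi(s)=\sum_zh(\tau_s(z))$, and add $\gamma\,\mathbb E\,\Phi(s')-\Phi(s)$ to the reward. The added terms telescope, so the value of every policy at $s$ decreases by exactly $\Phi(s)$.

In the new reward, an object that is not an action argument contributes $g+\gamma\Gamma h-h=0$. An argument $a_i$ contributes
$$g(\tau_s(a_i))-h(\tau_s(a_i))+\gamma\,\mathbb E\,h(\tau_{s'}(a_i)),$$
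counted only if $a_i$ differs from the earlier arguments. By substituting the TVDs and applying Lemmas 2 and 1, we can write the new reward as a max-avg diagram with parameters $\vec a$. Adding a constant makes its leaves nonnegative and shifts all values by a known constant. Now apply Theorem 2 with accuracy $\varepsilon(1-\gamma)$. $\Box$

## 5. Limits of the Representation

The results in this section apply to all GFODDs over max, min and avg, however they are computed.

### 5.1 States That a Diagram Cannot Separate

A *block family* is a sequence of states $s_1,s_2,\ldots$ of the following form. The domain of $s_K$ consists of a fixed nonempty *core* $C$, containing the constants, and $K$ *blocks* $\{i\}\times Z$. An atom with arguments in two different blocks is false. The truth value of any other atom depends neither on $K$ nor on the index of the block that it mentions.

The next lemma is an Ehrenfeucht–Fraïssé argument, in which a large core takes care of the averages.

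**Lemma 6.** *Let $B$ be a GFODD with $k$ variables whose leaves lie in an interval of length $\lambda$. For any block family and any $K,K'\ge k$,*
$$|B(s_K)-B(s_{K'})|\le k\eta,\qquad\text{where }\ \eta=\lambda|Z|(K+K')/|C|.$$

*Proof.* Say that tuples from $s_K$ and $s_{K'}$ *match* if one is obtained from the other by an injective renaming of block indices. We show by downward induction on $i$ that, when the first $i$ variables are bound to matching tuples and the rest are aggregated, the two values differ by at most $(k-i)\eta$.

For $i=k$, matching tuples satisfy the same atoms and reach the same leaf. For $i<k$, both states have an unused block. Every extension of either tuple by one object therefore has a matching extension of the other. This proves the step for max and min.

For avg, extending both tuples by the same core object preserves the match. Replacing the two averages by averages over $C$ changes them by at most $\lambda K|Z|/|C|$ and $\lambda K'|Z|/|C|$, which sum to $\eta$. $\Box$

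### 5.2 A Lower Bound on Diagram Size

Without events, each iteration multiplies the number of variables of a FODD by at most a constant, so $\mathrm{poly}(1/\varepsilon)$ variables suffice. We show that a single unary event predicate can force a tower.

The *tree domain* has static predicates $Pair(u,v_1,v_2)$ and $Fresh(v,z)$, and dynamic predicates $At(z)$ and $Bit(z)$. There is one event $e(z)$, with probability $1/16$. The reward is the FODD for $\exists z,\,At(z)\wedge Bit(z)$.

The only action, $move(u,v_1,v_2)$, has two equally likely alternatives $j=1,2$. It has no effect unless $At(u)\wedge Pair(u,v_1,v_2)$ holds. In that case alternative $j$ makes $At$ true exactly at $v_j$, and replaces $Bit(z)$ by $e(z)$ for every $z$ with $Fresh(v_j,z)$.

We build trees using integers $N_0,N_1,\ldots$ chosen below. A tree of height $0$ is a leaf. The root $u$ of a tree of height $i+1$ has $2N_i$ children $v_j,v_j'$, for $j\le N_i$, which are roots of disjoint trees of height $i$. The atoms $Pair(u,v_j,v_j')$ hold. The atom $Fresh(u,z)$ holds exactly for the leaves $z$ of the subtrees rooted at the $v_j'$. Thus entering $u$ redraws the bits under one member of each pair.

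Let $b$ be an assignment of bits to the leaves. For a leaf put $H_u(b)=W_u(b)=b(u)$. For an internal node put
$$H_u(b)=\max_{Pair(u,v,v')}\tfrac12\big(W_v(b)+W_{v'}(b)\big),\qquad W_u(b)=\mathbb E\,H_u(b'),$$
where $b'$ is $b$ with the leaves marked by $Fresh(u,\cdot)$ redrawn.

Suppose that $At$ holds only at a node $u$ of height $i$, and that $Bit$ is false except possibly on leaves. Then
$$V^*=\frac{\gamma^i}{1-\gamma}H_u(b).\tag{6}$$
Indeed, at a leaf the state never changes again. At an internal node the reward is $0$ and an action without effect only causes delay, so (6) follows by induction from the Bellman equation.

Let $X_i$ be the random variable $W_u(b)$, where $u$ has height $i$ and the bits of $b$ are independently true with probability $1/16$. Let $\mu_i$ be its largest possible value. By construction, $X_{i+1}$ is distributed as
$$\mathbb E\Big[\max_{j\le N_i}\tfrac12(X^j+Y^j)\ \Big|\ X^1,\dots,X^{N_i}\Big],\tag{7}$$
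where all $X^j$ and $Y^j$ are independent copies of $X_i$.

The next lemma shows that, with each level, values near the maximum become exponentially rarer while the relevant margin shrinks only by a constant factor.

**Lemma 7.** *Let $t_i=\mathrm{tow}(i+2)$ and $\Delta_i=16^{-i}$. The integers $N_i$ can be chosen so that, for all $i$,*
$$\Pr(X_i>\mu_i-\Delta_i)\le\frac1{4t_i}.$$

*Proof.* For $i=0$ both sides equal $1/16$. Assume the bound for $i$, and omit that subscript. Put
$$\rho=\Pr(X>\mu-\Delta/2),\qquad N=\lfloor1/\rho\rfloor .$$
Then $0<\rho\le1/16$, and so $15/16\le N\rho\le1$. Let $Y^*=\max_{j\le N}Y^j$. Expression (7) is largest when every $X^j$ equals $\mu$, so $\mu_{i+1}=\frac12(\mu+\mathbb EY^*)$.

Let $S=\{j:X^j>\mu-\Delta/2\}$. Since $t\ge4$,
$$\Pr(|S|>t)\le\frac{(N\rho)^{t+1}}{(t+1)!}\le\frac1{(t+1)!}\le\frac1{4\cdot2^t}=\frac1{4t_{i+1}}.$$
It remains to show that (7) is at most $\mu_{i+1}-\Delta/16$ whenever $|S|\le t$.

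Fix such values $X^1,\dots,X^N$. We have $\Pr(Y^*>\mu-\Delta/2)\ge1-\exp(-15/16)>1/2$. By the induction hypothesis, the probability that $Y^j>\mu-\Delta$ for some $j\in S$ is at most $1/4$. Hence, with probability at least $1/4$,
$$Y^*>\mu-\Delta/2\qquad\text{and}\qquad Y^j\le\mu-\Delta\ \text{ for all }j\in S.$$

On this event, every $j$ satisfies $X^j+Y^j\le\mu+Y^*-\Delta/2$. For $j\in S$ this holds because $Y^j\le Y^*-\Delta/2$. For $j\notin S$ it holds because $X^j\le\mu-\Delta/2$. Outside the event we still have $X^j+Y^j\le\mu+Y^*$. Therefore (7) is at most
$$\tfrac12(\mu+\mathbb EY^*)-\tfrac14\cdot\tfrac\Delta4=\mu_{i+1}-\Delta_{i+1}.\qquad\Box$$

**Theorem 3.** *In the tree domain, for every integer $d\ge2$, any GFODD $B$ with $\|B-V^*\|\le(\gamma/16)^d$ has more than $\mathrm{tow}(d)$ variables.*

*Proof.* Let $h=d-2$. Define a block family whose blocks are trees of height $h$. The core consists of two objects $r,o$ and any number of idle objects that occur in no true atom. The atom $Pair(r,o,o)$ holds, as do $Pair(o,v,v)$ for each tree root $v$ and $Fresh(o,z)$ for each leaf $z$. Initially $At$ holds only at $r$, and all bits are false.

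The derivation of (6) applies with $o$ at height $h+1$ and $r$ at height $h+2$. It gives
$$V^*(s_K)=\frac{\gamma^d}{1-\gamma}\,\mathbb E\max_{j\le K}Y^j,$$
where the $Y^j$ are independent copies of $X_h$.

For $K=t_h$, Lemma 7 shows that the maximum exceeds $\mu_h-\Delta_h$ with probability at most $1/4$. Its expectation is thus at most $\mu_h-\frac34\Delta_h$. For a sufficiently large $K'>K$ the expectation is at least $\mu_h-\frac14\Delta_h$. Hence
$$V^*(s_{K'})-V^*(s_K)\ge\tfrac12\gamma^d16^{-h}>2(\gamma/16)^d,$$
regardless of the number of idle objects.

Suppose $B$ has at most $t_h=\mathrm{tow}(d)$ variables. By Lemma 6, $B(s_{K'})-B(s_K)$ tends to $0$ as the number of idle objects grows. This contradicts the accuracy of $B$. $\Box$

Each node in this domain mentions at most three variables, so $B$ also has more than $\mathrm{tow}(d)/3$ nodes. The height of the tower in Theorem 2 is therefore optimal up to a constant factor.

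### 5.3 Other Aggregation Prefixes

Without events, rewards using both max and min can be handled exactly (Joshi et al., 2011). Random relations are known to add expressive power to first order logic (Eickmeyer & Grohe, 2011), so one may expect some prefixes to fail once events are present. In fact every prefix not covered by Theorem 2 fails. The example is a version of the tribes function of Ben-Or and Linial (1985).

**Theorem 4.** *Let $\Pi$ be a prefix over max, min and avg that is not of the form $\max^*\operatorname{avg}^*$. For every $\gamma\in(0,1)$ there is an RMDP with events, whose reward has prefix $\Pi$ and leaves in $\{0,1\}$, such that every GFODD $B$ satisfies*
$$\|B-V^*\|\ge0.15\,\frac{\gamma^2}{1-\gamma}.$$

*Proof.* The prefix contains a min, or an avg followed later by a max. Since the other variables may be left unused, it suffices to treat the prefixes $\min$ and $\operatorname{avg}\max$.

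The static predicates are $Row(x)$, $In(x,z)$ and $Serves(z,y)$. The dynamic predicates are $Bit(z)$, $Sel(z)$ and the propositions $Drawn$ and $Done$. There is one event $e(z)$ with probability $1/2$, and one action $pick(x)$, which behaves as follows.

- If $Drawn$ is false, the action makes it true and sets $Bit(z)$ to $e(z)$ for all $z$.
- If $Drawn\wedge\neg Done\wedge Row(x)$ holds, the action makes $Done$ true and sets $Sel(z)$ to $In(x,z)$ for all $z$.
- Otherwise it has no effect.

Writing brackets for indicators, the two rewards are
$$\min_z\,[Done\wedge(Sel(z)\to Bit(z))]\qquad\text{and}\qquad\operatorname{avg}_y\max_z\,[Sel(z)\wedge Bit(z)\wedge Serves(z,y)].$$

Define a block family as follows. The core consists of $L$ groups of $P$ customers each. A block consists of a row $x$ and $L$ cells $z$ with $In(x,z)$. The $i$th cell serves exactly the customers in group $i$. All dynamic predicates are initially false.

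Starting from $s_K$, the agent sees the bits, picks a row, and collects a constant reward from time $2$ on. Let $Z_j$ be the fraction of true bits among the cells of row $j$, and put $\kappa=\gamma^2/(1-\gamma)$. For the first reward,
$$V^*(s_K)=\kappa\Pr\Big(\max_{j\le K}Z_j=1\Big).$$
For the second reward, $V^*(s_K)$ tends to $\kappa\,\mathbb E\max_{j\le K}Z_j$ as $P\to\infty$. The probability in the first expression is at most the expectation in the second.

Suppose $B$ has at most $k$ variables, where $k\ge1$. By the law of large numbers we can choose $L$ so that $\mathbb E\max_{j\le k}Z_j\le0.6$. Then choose $K'\ge k$ so that $\Pr(\max_{j\le K'}Z_j=1)\ge0.9$. For either reward, $V^*(s_{K'})-V^*(s_k)$ has a limit of at least $0.3\kappa$ as $P\to\infty$. By Lemma 6, $B(s_{K'})-B(s_k)$ tends to $0$. Hence $2\|B-V^*\|\ge0.3\kappa$. $\Box$

## 6. Discussion

The parameter $m$ connects two earlier forms of regression. With $m=1$ the maximized variables are fixed before the events are seen, as in the template method of Joshi et al. (2013). With one copy for each outcome we obtain the standardizing apart of Wang et al. (2008). The upper bound in Lemma 5 holds for every $m$, so any value of $m$ gives a lower bound on $V^*$. The same lemma shows that a number of copies independent of the domain makes the gap as small as desired.

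Our results concern convergence and representation, and they do not yield an efficient planner. By Theorem 3, no algorithm that outputs these diagrams can be efficient on the whole class. The tree domain relies on deep relational structure, and it would be useful to identify natural subclasses in which small $m$ suffices.

The lower bounds are proved for diagrams over max, min and avg. They leave open what can be achieved with further aggregators, such as the sums and products of Sanner and Boutilier (2007). We have also kept the usual restriction that TVDs contain no quantifiers. It cannot simply be dropped from Theorem 2, since a quantified TVD could store the first reward of Theorem 4 in a proposition, and the same proof would then apply to a propositional reward.

## 7. Conclusion

Relational value iteration does not require a bounded number of outcomes. With independent exogenous events on all tuples of objects and max-avg rewards, it converges to the optimal value function uniformly over domain sizes, within the same iteration bound as before. Among prefixes over max, min and avg, this class of rewards is the largest for which such a theorem holds. The worst-case size of the diagrams is a tower of height $\Theta(\log(1/\varepsilon))$.
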